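# The Power Method with Adversarial Row Errors: Parity Rows versus Rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—The power method needs no coding to survive random row erasures. This paper shows that random row *errors* behave differently. We consider an $n\times n$ positive semi-definite matrix stored by rows, together with $r$ reliable parity rows. In each round one vector is broadcast, and each ordinary row is independently faulty with probability $q<1/2$. Faulty rows return values chosen by a causal adversary who knows the matrix. Given the principal eigenvalue, a warm start and a relative gap $g$, the optimal number of rounds for finding the principal eigenvector to accuracy $\varepsilon$ is**

$$\Theta_q\!\left(\frac{\log(1/\varepsilon)}{\sqrt g}\,\log\frac{n}{r+1}\right).$$

**This holds for finite-precision answers, when the word length and $1/g$ are at most a small power of $n/(r+1)$. The converse covers all adaptive randomized algorithms, and parity rows that depend arbitrarily on the matrix. Without parity rows, repeating every product $\Theta(\log n)$ times is therefore order-optimal, whereas erasures cost only a constant factor. The same results hold for positive definite linear systems.**

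## I. Introduction

When a matrix is spread over many servers, each matrix-vector product is exposed to the failures of all of them. Coded computation repairs every product using stored redundancy. An iterative algorithm has a second option: use the damaged product and let later iterations absorb the damage.

Sacco, Cadambe and Nazer [1] studied this option for the power method. Let $A$ be positive semi-definite (PSD) with principal eigenvector $v_1$. Given $\lambda_1$ and a warm start, they proved exponential convergence to $v_1$ when a random set of rows is erased in each iteration. They suggested that, for some iterative algorithms, moving on may be more efficient than coding. We ask how far this principle extends.

A straggler is visible to the master. A server that silently returns a wrong number is not. The classical remedy, due to von Neumann [2], is to repeat each product $O(\log n)$ times and vote. There are good reasons to expect that an iterative method can do better:

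- A constant number of repetitions already leaves only a small fraction of wrong rows.
- A contracting iteration forgets old mistakes.
- Each row is a linear function, so the master can code across time, mixing checks of old answers into new queries.

We prove that, against adversarial errors at finite precision, these ideas can save at most a constant factor. The logarithm *multiplies* the number of accelerated iterations. Adding $r$ parity rows reduces it to $\log(n/(r+1))$ and no further, in the range of parameters given in Section III. In particular, $n^{0.99}$ checksums of any design still leave an overhead of order $\log n$. Under erasures, the same problem has constant overhead with no parity rows.

## II. Related Work

*Power iterations with missing rows* are analyzed in [1], [3]–[5]. Acceleration under random coordinate sampling goes back to Nesterov [6], and our Appendix uses the argument of [7] for multiplicative gradient noise. The noisy power method [8] allows adversarial perturbations, but they must be small in norm and along $v_1$.

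*Redundancy against errors* includes checksums [9], real-valued error correction [10] and data encoding for Byzantine workers [11]. Quantile Kaczmarz methods [12] use the redundancy of an overdetermined system. Our upper bounds combine standard tools of this kind. The contribution is the matching converse.

*Logarithmic penalties for noise* are known for Boolean circuits, where they come from reading the inputs reliably [13]. Two-party interaction can be protected at constant rate [14]. The closest result in spirit to ours is that of Braverman, Efremenko, Gelles and Haeupler [15]: some protocols on a star network require a slowdown of $\Omega(\log n/\log\log n)$. Their protocols need not be linear or self-correcting, so their bound does not apply here. To our knowledge, no growing multiplicative overhead was previously known for eigenvectors or linear systems under random row errors.

*Fault-free query lower bounds* appear in [16] for eigenvectors and in [17] for linear systems. Our matrix is built on the tridiagonal chains of first-order complexity theory [18], hidden by random rotations as in [19]. Bounding overlaps recursively through a change of measure follows [16]. Using contamination to make two distributions coincide is a standard idea in robust statistics [20].

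## III. Main Results

Let $A\in\mathbb R^{n\times n}$ be PSD with $\lambda_1=1$ and $\lambda_2\le 1-g$. The master knows $g$ and a unit vector $v_0$ with $\langle v_0,v_1\rangle^2\ge 1/2$. It *succeeds* if it outputs a unit vector $\hat v$ with $\sin\angle(\hat v,v_1)\le\varepsilon$.

The servers store the $n$ rows of $A$ and $r\ge0$ *parity rows*. The parity rows are vectors of norm at most one, and may be arbitrary functions of $(A,v_0)$. In round $t$, the master broadcasts a unit vector $x_t$, chosen from its past observations and its own coins. It receives

$$Ax_t+\sigma\zeta_t+\Delta_t. \tag{1}$$

Here $\zeta_t\sim N(0,I)$ and $\sigma=2^{-b}$ model rounding to $b$ bits. The vector $\Delta_t$ is supported on the faulty rows. Each row is faulty with probability $q$, independently across rows and rounds, and the master is not told which.

An adversary chooses $\Delta_t$ knowing $A$ and the queries and faults up to round $t$. It sees neither future faults nor the master's coins. The master also receives the inner products of $x_t$ with the parity rows. These carry independent $N(0,\sigma^2)$ noise and are never faulty. A *scheme* is a choice of parity rows and of the master's algorithm. Computation and memory are unrestricted.

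Set $R=n/(r+1)$. Throughout, $q\in(0,1/2)$ is fixed, $R$ is sufficiently large in terms of $q$, and

$$0<g\le\tfrac12,\qquad 0<\varepsilon\le e^{-12},\qquad 10\log_2\frac{n}{g\varepsilon}\le b\le gR^{1/150}. \tag{2}$$

The letters $c,C$ denote positive absolute constants. We have not optimized any constant or exponent.

**Theorem 1.** Assume (2). For every scheme using at most

$$c\,\frac{\log(1/\varepsilon)}{\sqrt g}\cdot\frac{\log R}{\log(1/q)}$$

rounds, there are an instance $(A,v_0)$ and an adversary for which the scheme succeeds with probability at most $\exp(-R^{1/20})$.

**Theorem 2.** Assume (2).

(a) There is a scheme with $O_q(g^{-1/2}\log(1/\varepsilon)\log R)$ rounds that succeeds with probability at least $0.9$ for every instance and adversary. Its parity rows are fixed linear combinations of the rows of $A$.

(b) If faulty rows are erased instead, then $O(g^{-1/2}\log(1/\varepsilon))$ rounds suffice for the same guarantee, with no parity rows.

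For example, take $r=0$, a constant gap, $\varepsilon=1/n$ and $b=\Theta(\log n)$.Errors then require $\Theta(\log^2n)$ rounds, while $O(\log n)$ rounds suffice for erasures. Theorem 1 also applies to a master with no warm start or eigenvalue oracle.

**Corollary 1.** Under (2), the bounds of both theorems hold for solving a linear system to relative Euclidean error $\varepsilon$, when the right-hand side is known and the stored matrix satisfies $\frac g3I\preceq B\preceq2I$.

The proof of Theorem 1 hides $v_1$ along a chain of about $\log(1/\varepsilon)/\sqrt g$ layers. In each layer the signal arrives on a sparse set of rows, and many faulty rows imitate them. Waiting for the imitators to expose themselves takes order $\log R$ rounds. Two devices prevent the master from doing better.

First, the matrix is built so that the imitators *cancel* the signal. If the master forwards all the candidate rows, almost nothing reaches the sparse direction in the next layer. The same holds for each batch of imitators that it exposes.

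Second, a faint signal always leaks down the chain. Restricting an old, faint observation to the candidate rows would amplify it by a power of $R$, which would defeat the construction after a few layers. The adversary therefore recruits imitators by rejection sampling, so that their *past* observations also look like those of signal rows. The amplification then drops to $1+o(1)$.

## IV. The Hard Instance

### A. Parameters

Define $\gamma$ by $\tanh^2(\gamma/2)=g$, so that $2\sqrt g\le\gamma\le2.5\sqrt g<2$. Put $\eta=R^{-1/130}$ and

$$h=\lceil1/\gamma\rceil,\quad K=\left\lfloor\frac{\log(1/\varepsilon)-4}{\gamma}\right\rfloor,\quad L=K+h,\quad D=\left\lfloor\frac{\log(1/\eta)}{\log(1/q)}\right\rfloor.$$

It suffices to rule out schemes with $T=KD$ rounds. We divide time into $K$ *epochs* of $D$ rounds each.

There are layers $-h,\dots,L$, each of dimension $d=\lfloor n/(L+h+1)\rfloor$. Leftover rows and columns of $A$ are zero. Let

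$$\nu=\eta^2,\quad\mu=\eta^{20},\quad m=\mu d,\quad\varphi=\eta^{50},\quad\Lambda=m\varphi^2/25,\quad\delta=\sigma\varphi,\quad\tau=\delta^{4T+4}.$$

By (2),

$$L+h+1,\ T,\ b\le\eta^{-1},\qquad\Lambda\ge(r+1)\eta^{-8}. \tag{3}$$

### B. The Matrix

Every row in layers $1,\dots,L$ receives an independent *label* $(s,c)$. The sign $s$ is uniform. Independently, the class $c$ equals $*$ with probability $\mu$, and equals each of $0,\dots,D$ with probability $\pi=(1-\mu)/(D+1)$.

Set $\beta_*=1$, and define $\beta_0,\dots,\beta_D$ by

$$\mu+\nu\pi q^j\sum_{c=j}^D\beta_c=0,\qquad j=0,\dots,D. \tag{4}$$

For $c\ne*$, we have $|\beta_c|\le\bar\beta:=\mu/(\nu\pi q^D)\le\mu\eta^{-4}$. In layer $k$, define

$$a_k(i)=\frac{s_i\mathbf 1\{c_i=*\}}{\sqrt m},\qquad u_k(i)=\frac{s_i\beta_{c_i}}{\sqrt m}.$$

Then

$$\|u_k\|\ge\|a_k\|,\qquad\|u_k-a_k\|\le\bar\beta/\sqrt\mu\le\eta^6. \tag{5}$$

Let $a_0=u_0=e_1$. Write $\hat a_k,\hat u_k$ for the normalized vectors, chosen arbitrarily if a vector is zero.

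For $0\le k<L$, draw independent Haar orthogonal matrices $U_k$ conditioned on

$$U_k\hat u_k=\hat a_{k+1}.$$

We call $U_k$ *link $k$*. For $k<0$, let $U_k=I$.

Let $H$ be the symmetric block tridiagonal matrix with block $U_k$ in position $(k+1,k)$. Its first diagonal block is $e^{\gamma}e_1e_1^\top$, its last is $e^{-\gamma}I$, and its other diagonal blocks vanish. Set

$$A=(H+2I)/\lambda,\qquad\lambda=2+2\cosh\gamma.$$

Without the rank-one block, $H$ is orthogonally similar to $J\otimes I$, where $J$ is nonnegative and symmetric with row sums at most 2. Hence $A$ is PSD, and interlacing gives $\lambda_2(A)\le4/\lambda=1-g$.

Put $p_k=e_1$ for $k\le0$ and $p_{k+1}=U_kp_k$. The vector with blocks $e^{-\gamma k}p_k$ is an eigenvector of $A$ with eigenvalue 1, so its normalization is $v_1$. Summing geometric series gives

$$\sum_{k\le0}\|v_{1,k}\|^2\ge\tfrac34,\qquad\sum_{k=K}^{L}\|v_{1,k}\|^2\ge\tfrac34e^{-2\gamma(K+h)}\ge\tfrac34e^2\varepsilon^2. \tag{6}$$

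The normalized restriction of $v_1$ to the layers $k\le0$ is deterministic. We use it as $v_0$.

### C. The Adversary

In epoch $\ell$, the adversary lies only in layer $\ell$. Links $k<\ell$ are called *open*, and links $k\ge\ell$ are *hidden*.

For bookkeeping, the adversary maintains a subspace $S_k$ of each layer $k\ge0$. For each link it maintains a subspace $V_k$ of layer $k$ and its image $V_k'=U_kV_k$. All of these start at zero.

**Requests.** In each round, block $k$ of the query is added to $S_k$, for every $k\ge0$. Each link $k$ then processes a *forward request*, whose input is block $k$, and a *backward request*, whose input is block $k+1$. Requests are handled one at a time in a fixed order.

Consider a forward request with input $x$. Abbreviate $U=U_k$, $V=V_k$, $V'=V_k'$ and $a=a_{k+1}$. Write $P_W$ for the orthogonal projection onto $W$. Draw $z\sim N(0,I_d)$.

If $\operatorname{dist}(x,V)\le\delta$, set $\alpha=0$. Otherwise perform the following *step*.

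1. Let $w$ be the normalization of $x-P_Vx$, and let $E=(V'+\operatorname{span}a)^\perp$.
2. If $P_EUw\ne0$, rotate the component $P_Ez$ so that it points along $P_EUw$.
3. Choose $\alpha^*$ so that
$$(I-P_{V'})(z+\sqrt d\,\alpha^*a)\ \text{ is a positive multiple of }\ Uw. \tag{7}$$
If $a\in V'$, take $\alpha^*=0$. Otherwise there is a unique solution whenever $P_EUw\neq0$.
4. Round $\alpha^*$ to the nearest multiple $\alpha$ of $\tau$. Set $\alpha=0$ if $\alpha^*$ is undefined or $|\alpha^*|>1$.
5. Add $w$ to $V$ and $Uw$ to $V'$.

In either case, add the *observation* $z+\sqrt d\,\alpha a$ to $S_{k+1}$. We call $\alpha$ its *amplitude*.

Backward requests are symmetric. They use $U_k^\top$, exchange $V_k$ and $V_k'$, and add the observation $z+\sqrt d\,\alpha u_k$ to $S_k$.

**Starting epoch $\ell$.** Add $a_{\ell-1}$ and $u_{\ell-1}$ to $S_{\ell-1}$. Open link $\ell-1$ by adding $\hat u_{\ell-1}$ to $V_{\ell-1}$ and $\hat a_\ell$ to $V'_{\ell-1}$. All later amplitudes on that link are zero.

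Let $\theta$ be the list of amplitudes of the forward observations in layer $\ell$, divided by $\sqrt\mu$. For a row of that layer, let $Y$ be the list of its entries in these observations. Rows of class $*$ are always *enlisted*. Every other row is enlisted independently with probability

$$\min\{1,\nu\mathcal L_s(Y)\},\qquad\mathcal L_s(Y)=\exp\big(s\langle\theta,Y\rangle-\|\theta\|^2/2\big). \tag{8}$$

**Lying.** For a row of class $*$, let $J_i=D$. For any other row, let $J_i$ be the smaller of $c_i$ and the number of consecutive faulty rounds at the start of the epoch. In round $j$ of the epoch, add to $S_\ell$ the vector

$$a^{(j)}(i)=s_i\mathbf 1\{i\text{ enlisted},\ J_i\ge j\}/\sqrt m.$$

The difference $a^{(j)}-a_\ell$ is supported on currently faulty rows, and it does not depend on future faults.

Once the requests have been processed, define

$$\rho_k=\lambda^{-1}\big(U_{k-1}P_{V_{k-1}}x_{t,k-1}+U_k^\top P_{V_k'}x_{t,k+1}\big),\qquad0\le k\le L,$$

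keeping only terms that involve links $0,\dots,L-1$. Block $k$ of $Ax_t$ is the sum of a fixed linear function of $x_t$, the vector $\rho_k$, and a remainder of norm at most $\delta$.

Write the projection of $\rho_\ell$ onto $S_\ell+\operatorname{span}a_\ell$ as a vector in $S_\ell$ plus $\kappa a_\ell$. Take $\kappa=0$ if $a_\ell\in S_\ell$. The adversary's error, supported in layer $\ell$, is

$$\Delta_t=\kappa\,(a^{(j)}-a_\ell). \tag{9}$$

For each fixed matrix and set of labels, this is an admissible randomized adversary.

## V. Second-Moment Bounds

We first bound what the observations reveal about a single row. Let $\xi=s\beta_c$. For deterministic vectors $\theta,\theta'$ and independent standard Gaussian vectors $Z,Z'$, put

$$Y=s\mathbf 1\{c=*\}\theta+Z,\qquad Y'=\xi\theta'+Z'.$$

Enlist the row according to (8). Let $W=(s,J)$ if it is enlisted, and let $W$ be blank otherwise. In this section, $\|\cdot\|_2$ is the root mean square of a random variable, and $\|\theta\|,\|\theta'\|\le\nu\mu$.

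**Lemma 1.** For $X=\xi$ or $X=s\mathbf 1\{c=*\}$,

$$\big\|\mathbb E[X\mid Y,Y']\big\|_2\le(1+C\eta^{12})\,\mu\sqrt{\|\theta\|^2+\|\theta'\|^2}.$$

*Proof:* Let $t^2=\|\theta\|^2+\|\theta'\|^2$. Given the label, $O=(Y,Y')$ has mean $s\vartheta_c$, where $\|\vartheta_*\|=t$ and $\|\vartheta_c\|\le\bar\beta t$ for $c\ne*$. Write $X=sX_c$. The conditional mean is $N/Q$, where

$$N=\mathbb E_c\big[X_ce^{-\|\vartheta_c\|^2/2}\sinh\langle\vartheta_c,O\rangle\big],\qquad Q=\mathbb E_c\big[e^{-\|\vartheta_c\|^2/2}\cosh\langle\vartheta_c,O\rangle\big].$$

Here $Q\ge e^{-t^2/2}$ is the density of $O$ relative to the standard Gaussian law. Denote expectation under that law by $\mathbb E_0$. The second moment we seek is $\mathbb E_0[N^2/Q]$.

We have $\mathbb E_0[e^{-\|\vartheta\|^2}\sinh^2\langle\vartheta,O\rangle]=\sinh\|\vartheta\|^2$. Minkowski's inequality therefore bounds the root mean square by $e^{t^2}(\mu+\bar\beta^2)t$. Finally, $\bar\beta^2\le\mu\eta^{12}$. ∎

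The next lemma shows that enlistment hardly amplifies the forward observations. It may amplify the backward ones, and we will control these separately.

**Lemma 2.**

$$\big\|\mathbb E[\xi\mid Y,Y',W]\big\|_2\le(1+C\eta^2)\,\mu\|\theta\|+C\eta^{-4}\mu\|\theta'\|.$$

*Proof:* Let $\bar\xi=\mathbb E[\xi\mid Y,W]$ and $\mathcal E=\{|\langle\theta,Y\rangle|\le1\}$. A fourth-moment bound gives $\mathbb P[\mathcal E^c]\le C\|\theta\|^4$.

On $\mathcal E$, the minimum in (8) equals $\nu\mathcal L_s(Y)$. The joint density of $(Y,s,c,\text{enlisted})$, relative to the Gaussian law, is then $\frac12\mathcal L_s(Y)$ times a weight. This weight is $\mu$ for $c=*$ and $\nu\pi$ for every other class.

Given the class, $J$ is independent of $(Y,s)$ and of enlistment. Also, $\mathbb P[J\ge j\mid c]=q^j\mathbf 1\{c\ge j\}$ for $c\ne*$. Thus (4) says that, on $\mathcal E$,

$$\mathbb E\big[\beta_c\mathbf 1\{\text{enlisted},\ J\ge j\}\mid Y,s\big]=0,\qquad j=0,\dots,D.$$

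Taking differences in $j$ shows that $\bar\xi=0$ for an enlisted row. For a row that is not enlisted, it follows that

$$\bar\xi=\frac{\mathbb E[\xi\mid Y]}{1-\mathbb P[\text{enlisted}\mid Y]}\qquad\text{on }\mathcal E.$$

On $\mathcal E$, the probability in the denominator is at most $e(\mu+\nu)/(1-\mu)\le6\nu$. Off $\mathcal E$, we use $|\bar\xi|\le1$. Lemma 1 with $\theta'=0$ now gives

$$\|\bar\xi\|_2\le(1+C\nu)\mu\|\theta\|+C\|\theta\|^2\le(1+C\eta^2)\mu\|\theta\|. \tag{10}$$

It remains to include $Y'$. Let $v=\mathbb E[\xi^2\mid Y,W]$. Comparing class $*$ with class $D$ shows that $\mathbb P[c=*\mid Y,W]\le\mu/(\nu\pi q^D)=\bar\beta$ on $\mathcal E$. Hence

$$\|v\|_2\le2\bar\beta+C\|\theta\|^2\le C\bar\beta.$$

Assume $t=\|\theta'\|>0$. The statistic $X=\langle\theta',Y'\rangle/t$ is sufficient for $Y'$, and equals $t\xi$ plus independent standard Gaussian noise. Let $\mathcal M=\exp(t\xi X-t^2\xi^2/2)$. Bayes' rule gives

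$$\mathbb E[\xi\mid Y,Y',W]-\bar\xi=\frac{\mathbb E'[(\xi-\bar\xi)(\mathcal M-1)]}{\mathbb E'[\mathcal M]},$$

where $\mathbb E'$ averages over $\xi$ given $(Y,W)$, with $X$ held fixed.

We have $|\mathcal M-1|\le t|\xi|e^{2|X|+2}$ and $\mathcal M\ge e^{-|X|-1}$. The ratio is therefore at most $tve^{3|X|+3}$ in absolute value, and its root mean square is at most $Ct\bar\beta$. Adding (10) proves the lemma. ∎

## VI. Proof of Theorem 1

We bound the success probability averaged over the labels and links. Some fixed instance then satisfies the same bound.

### A. Two Changes of Measure

For $|p|\le1$ and $\sigma\le1$, the density of $N(p,\sigma^2)$ is at most $3/\sigma$ times the density of $N(0,2)$. We may therefore replace all parity answers by independent $N(0,2)$ variables, at the cost of a factor $(3/\sigma)^{rT}$. From now on, these variables count among the master's coins.

Next we define a *rounded run*, in which the mean of each answer is slightly changed. Drop the remainder of norm at most $\delta$ in each block, and consider $\rho_k+\Delta_{t,k}$. Call this block *roundable* if it has norm at most $2/\sqrt\mu$ and lies within $\delta$ of $S_k$.

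Project each roundable block onto $S_k$. Then round its coordinates to multiples of $\delta$, in the Gram–Schmidt basis of the list generating $S_k$. Leave the other blocks as they are.

Since $\dim S_k\le4T+3$, the squared changes in the means sum to at most $C\eta^{-3}\delta^2\le\sigma^2$. Condition on all the underlying randomness except the noise $\zeta_t$. The likelihood ratio between the two runs then has second moment at most $e$. By Cauchy–Schwarz,

$$\mathbb P[\text{success}]\le(3/\sigma)^{rT}\sqrt{e\,\mathbb P_{\rm rounded}[\text{success}]}. \tag{11}$$

The rest of the proof concerns the rounded run. Given the labels, this run depends on the links only through the products $Uw$ computed in steps.

Conditional on the earlier products, a link is a Haar isometry from $(V+\operatorname{span}u)^\perp$ onto $E$. Hence $P_EUw$, when nonzero, has a uniform direction in $E$. The rotated vectors $z$ are therefore independent standard Gaussians. They are also independent of the labels, the faults, the enlistment coins, the noise $\zeta_t$ and the master's coins.

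### B. Fixing the Scalar Information

The *record* of a run lists all its amplitudes and rounded coordinates. By (3), the number of possible records is at most

$$(3/\tau)^{2LT}\left(\frac5{\delta\sqrt\mu}\right)^{(4T+3)(L+1)T}\le\exp(C\eta^{-4}). \tag{12}$$

We consider only records whose amplitudes vanish on open links.

For a fixed record, define its *replay* using the same labels, vectors $z$, faults, noise and coins. The replay reads all amplitudes and rounded coordinates from the record, and uses them to form observations, enlistments, subspaces $S_k$ and answers. Surplus coordinates are ignored. A replay makes no use of the links.

As long as all blocks have been roundable, the rounded run agrees with the replay of its own record, completed with zeros.

**Lemma 3.** Fix a record, a moment in epoch $\ell$, and a layer $k\ge\ell$. Let $f$ and $f'$ be the Euclidean norms of the amplitude lists of the forward and backward observations so far in layer $k$. Suppose $f,f'\le\eta^{33}$. With probability at least $1-4e^{-\Lambda}$, the replay satisfies

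$$\|P_{S_k}a_k\|,\ \|P_{S_k}u_k\|\le(1+C\eta^{12})\sqrt{f^2+f'^2}+\varphi\qquad\text{if }k>\ell, \tag{13}$$

$$\|P_{S_k}u_k\|\le(1+C\eta^2)f+C\eta^{-4}f'+\varphi\qquad\text{if }k=\ell. \tag{14}$$

This also holds at the end of epoch $K$, after the blocks of the output have been added to the spaces $S_k$.

*Proof:* Let $\mathcal P$ consist of:

- all observations so far;
- the variables $W$ of all rows in layers up to $\ell$;
- the labels in layers below $\ell$;
- the answer noise and the master's coins.

Then $S_k$ is determined by $\mathcal P$. Because the amplitudes are fixed, the rows of layer $k$ are independent copies of the model in Section V, with $\|\theta\|=f/\sqrt\mu$ and $\|\theta'\|=f'/\sqrt\mu$. They are also independent of the rest of $\mathcal P$.

Let $u$ be the vector to be bounded, and let $\bar u=\mathbb E[u\mid\mathcal P]$. Multiplying the bound of Lemma 1 or Lemma 2 by $\sqrt{d/m}=\mu^{-1/2}$ shows that $(\mathbb E\|\bar u\|^2)^{1/2}$ is at most the claimed bound without $\varphi$.

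The variables $\bar u(i)^2$ are independent and lie in $[0,1/m]$. By Bernstein's inequality, except with probability $e^{-\Lambda}$,

$$\|\bar u\|\le(\mathbb E\|\bar u\|^2)^{1/2}+\sqrt{\Lambda/m}.$$

Given $\mathcal P$, the entries of $u$ are independent and bounded by $1/\sqrt m$. Apply Hoeffding's inequality on a $\frac12$-net of the unit sphere of $S_k$, of size at most $5^{4T+3}\le e^\Lambda$. Except with probability $e^{-\Lambda}$,

$$\|P_{S_k}(u-\bar u)\|\le4\sqrt{\Lambda/m}.$$

The two additive terms sum to $\varphi$. ∎

Let $\mathcal G$ be the event that:

- the conclusions of Lemma 3 hold for all records, moments and layers that meet its hypothesis;
- $\big|\|a_k\|-1\big|\le\varphi$ for all $k$;
- in every step, $\big|\|P_Ez\|-\sqrt d\big|\le\varphi\sqrt d$ and $\|z-P_Ez\|\le\varphi\sqrt d$.

The last two conditions follow from binomial and Gaussian tail bounds, since $E$ has codimension at most $2T+2$. A union bound using (3) and (12) gives

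$$\mathbb P_{\rm rounded}[\mathcal G^c]\le e^{-\Lambda/2}. \tag{15}$$

### C. Controlling the Leakage

The *overlap* of a step on link $k$ is $\langle w,\hat u_k\rangle$ for a forward step and $\langle w,\hat a_{k+1}\rangle$ for a backward step. Let $F_k^2$ and $G_k^2$ be the running sums of the squared forward and backward overlaps, counting only steps made while link $k$ is hidden.

Set $F_0=G_L=0$, and let $M$ be the maximum of all the $F_k$ and $G_k$. These quantities are nondecreasing in time. While link $k$ is hidden, orthogonality gives

$$F_k^2+G_k^2=\|P_{V_k}\hat u_k\|^2=\|P_{V_k'}\hat a_{k+1}\|^2. \tag{16}$$

**Lemma 4.** On $\mathcal G$, the following hold throughout the rounded run.

(i) $M\le\eta^{37}$.

(ii) A step on a hidden link with overlap $o$ has $|\alpha|\le(1+C\eta^{12})|o|+C\varphi$.

(iii) The $j$th Gram–Schmidt basis vector of $V_k$, or of $V_{k-1}'$, is within $\tau\delta^{-2j}$ of $S_k$. For $V_{\ell-1}'$ during epoch $\ell$, replace $S_\ell$ by $S_\ell+\operatorname{span}a_\ell$.

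(iv) Every block is roundable.

*Proof:* We induct over the operations of the run. By (iv) for earlier rounds, the run so far agrees with a replay. By (ii), the amplitudes in layer $k$ satisfy

$$f\le(1+C\eta^{12})F_{k-1}+C\eta^{49},\qquad f'\le(1+C\eta^{12})G_k+C\eta^{49}. \tag{17}$$

Together with (i), this makes (13) and (14) available.

Each link has at most $2T+1$ basis vectors on either side. So (iii) implies that every unit vector in their span is within $\delta$ of the indicated space.

*The input of a step.* Suppose $w$ is the $j$th basis vector. The input $x$ lies in its layer's space $S$, and $\|x-P_Vx\|>\delta$. The distance of $w$ from the space in (iii) is therefore at most

$$\delta^{-1}\sum_{i<j}\tau\delta^{-2i}\le\tau\delta^{-2j}.$$

*The overlap of a step.* In a forward step on a hidden link $k$, the enlarged space $V_k$ is within $\delta$ of $S_k$. Applying (13) or (14), and then (17), gives

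$$F_k\le(1+C\eta^2)F_{k-1}+C\eta^{-4}G_k+C\eta^{45}. \tag{18}$$

In a backward step, the enlarged space $V_k'$ is within $\delta$ of $S_{k+1}$. Since $k+1>\ell$, we can combine (13), (16) and (17) to get

$$\sqrt{F_k^2+G_k^2}\le(1+C\eta^{12})\sqrt{F_k^2+G_{k+1}^2}+C\eta^{49}.$$

Square both sides and cancel $F_k^2$. Using $\eta^{49}M\le\eta^{12}M^2+\eta^{86}$, we obtain

$$G_k^2\le G_{k+1}^2+C(\eta^{12}M^2+\eta^{86}). \tag{19}$$

We have verified each of (18) and (19) whenever its left side changes. Their right sides never decrease. Hence both hold for all $1\le k<L$ after the current overlap is included.

Let $G=\max_kG_k$. Iterating (18) from $F_0=0$ and (19) from $G_L=0$, with $L\le\eta^{-1}$, yields

$$M\le C\eta^{-5}G+C\eta^{44},\qquad G^2\le C(\eta^{11}M^2+\eta^{85}).$$

Thus $M^2\le C(\eta M^2+\eta^{75})$. This proves (i) for small $\eta$.

*The amplitude of a step.* Consider a forward step on a hidden link. The backward case is the same, with $u_k$ in place of $a$.

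Put $a^\circ=(I-P_{V'})a$ and $\omega=\langle Uw,a^\circ\rangle/\|a^\circ\|$. By (i) and (16),

$$\|a^\circ\|=(1-O(M^2))\|a\|,\qquad\omega=(1+O(M^2))\,o.$$

In particular $|\omega|<1$, so $P_EUw\ne0$. Condition (7) reads

$$\frac{\langle z,a^\circ\rangle}{\|a^\circ\|}+\sqrt d\,\alpha^*\|a^\circ\|=\frac{\omega\,\|P_Ez\|}{\sqrt{1-\omega^2}}.$$

The bounds defining $\mathcal G$ now give $|\alpha^*|\le1$ and (ii).

*The output of a step.* On any link, let $y^*=z+\sqrt d\,\alpha^*a$. This vector is within $2\sqrt d\,\tau$ of the new observation. It also satisfies $\|y^*\|\le3\sqrt d$ and $\|(I-P_{V'})y^*\|\ge\sqrt d/2$. By (7), the distance of $Uw$ from the space in (iii) is at most

$$C\Big(\tau+\sum_{i<j}\tau\delta^{-2i}\Big)\le\tau\delta^{-2j}.$$

*Opening a link.* The vectors $\hat u_{\ell-1}$ and $\hat a_\ell$ lie in the spaces named in (iii). By (i) and (16), their Gram–Schmidt residuals have norm at least $1/2$. So (iii) is preserved. The exception in (iii) for the preceding epoch is no longer needed, because $a_{\ell-1}$ has been added to $S_{\ell-1}$.

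*Forming an answer.* We have $\|\rho_k\|\le1/2$. For $k\ne\ell$, property (iii) shows that $\rho_k$ is within $\delta$ of $S_k$.

For $k=\ell$, it shows that $\rho_\ell$ is within $\delta$ of $S_\ell+\operatorname{span}a_\ell$. By (5) and (14), $\operatorname{dist}(a_\ell,S_\ell)\ge1/2$, so $|\kappa|\le1$. The error (9) replaces the component $\kappa a_\ell$ by $\kappa a^{(j)}\in S_\ell$, and it has norm at most $1/\sqrt\mu$. This proves (iv). ∎

### D. The Output

At the end of epoch $K$, add each block $\hat v_k$ to $S_k$. On $\mathcal G$, Lemmas 3 and 4 give $\|P_{S_k}\hat u_k\|\le\eta^{32}$ for $K\le k\le L$.

Since $\|p_{k+1}-\hat a_{k+1}\|=\|p_k-\hat u_k\|$, inequality (5) gives $\|p_k-\hat u_k\|\le CL\eta^6$. Hence $\|P_{S_k}p_k\|\le1/2$ in these layers. By (6),

$$\sin^2\angle(\hat v,v_1)=\min_{y\in\mathbb R}\|v_1-y\hat v\|^2\ge\sum_{k=K}^L\operatorname{dist}(v_{1,k},S_k)^2\ge\tfrac9{16}e^2\varepsilon^2>\varepsilon^2.$$

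The rounded run therefore fails on $\mathcal G$. Combining (3), (11) and (15),

$$\mathbb P[\text{success}]\le\exp\big(2r\eta^{-2}+\tfrac12-\Lambda/4\big)\le\exp(-R^{1/20}).\qquad∎$$

## VII. Conclusions and Future Work

In the range (2), we have determined up to constants how parity rows trade against rounds when random rows return adversarial values. Iteration absorbs erasures at constant cost, which supports the proposal of [1]. For errors, repairing each product separately is order-optimal.

The converse assumes that the rows of $A$ are stored as they are, that one vector is broadcast per round, and that answers have finite precision. Non-systematic codes, selective re-querying of individual rows and exact real arithmetic remain open. So does the complexity of reaching constant accuracy from a cold start.

## Appendix

This appendix proves the upper bounds and Corollary 1.

**Reduction to a linear system.** Let $B=I-A+v_0v_0^\top$. The system $Bx=v_0$ has solution $x^*=v_1/\langle v_0,v_1\rangle$.

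If $x_\perp$ is the part of $x$ orthogonal to $v_1$, then

$$x^\top Bx\ge g\|x_\perp\|^2+\langle v_0,x\rangle^2,\qquad\|x\|^2\le3\|x_\perp\|^2+4\langle v_0,x\rangle^2.$$

Thus $\frac g3I\preceq B\preceq2I$. Answers for $A$ and for $B$ can be converted into each other entry by entry. Moreover, $\|x-x^*\|\le\varepsilon\|x^*\|$ implies $\sin\angle(x,v_1)\le\varepsilon$.

Theorem 1 therefore gives the lower bound in Corollary 1. It remains to solve a general system with these spectral bounds. Let $f(x)=\frac12(x-x^*)^\top B(x-x^*)$.

**Lemma 5** (cf. [6], [7]). Let $p\in[1/2,1]$. Suppose a query at $y$ returns $\Gamma+\Delta$ where, given the past,

$$\mathbb E\Gamma=\nabla f(y),\qquad\mathbb E\|\Gamma\|^2\le\|\nabla f(y)\|^2/p,\qquad\mathbb E\|\Delta\|^2\le(cg^2\varepsilon)^2\|y\|^2.$$

Then $O(g^{-1/2}\log(1/\varepsilon))$ queries give $\|x-x^*\|\le\varepsilon\|x^*\|$ with probability at least $15/16$.

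*Proof:* First take $\Delta=0$. Starting from $x_0=z_0$, iterate

$$y_k=\frac{kx_k+2z_k}{k+2},\qquad x_{k+1}=y_k-\frac p2\Gamma_k,\qquad z_{k+1}=z_k-a\Gamma_k,$$

where $w_k=p^2k(k+1)/8$ and $a=w_{k+1}-w_k$. Write $\nabla=\nabla f(y_k)$. Smoothness and convexity give

$$\mathbb Ef(x_{k+1})\le f(y_k)-\tfrac p4\|\nabla\|^2,\qquad-a\langle\nabla,z_k-x^*\rangle\le w_kf(x_k)-w_{k+1}f(y_k).$$

Since $a^2/(2p)\le pw_{k+1}/4$, the potential $\Psi_k=w_kf(x_k)+\frac12\|z_k-x^*\|^2$ is nonincreasing in expectation.

Now restore $\Delta$, and run $k_0=\lceil C/\sqrt g\rceil$ iterations. The function $\sqrt{\Psi_k}$ is a seminorm of the error, and $\|y_k\|\le\|x^*\|+C\sqrt{\Psi_k/g}$. With $\psi_k=(\mathbb E\Psi_k)^{1/2}$, Minkowski's inequality gives

$$\psi_{k+1}\le\psi_k+Cck_0g^2\varepsilon\big(\|x^*\|+\psi_k/\sqrt g\big).$$

For small $c$, it follows that $\psi_{k_0}\le2\psi_0+\varepsilon\|x^*\|/16$.

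Since $\|x_k-x^*\|^2\le6\Psi_k/(gw_k)$, these $k_0$ iterations halve the root-mean-square error, up to an additive $\varepsilon\|x^*\|/16$. Start at zero and restart $O(\log(1/\varepsilon))$ times. The error falls below $\varepsilon\|x^*\|/4$ in root mean square, and Markov's inequality completes the proof. ∎

**Proof of Theorem 2(b).** Query $y/\|y\|$ and rescale the answer. Set the erased entries of the gradient to zero, and divide the others by $p=1-q$. The rounding error has root mean square at most $2\sigma\sqrt n\,\|y\|$. By (2), Lemma 5 applies. ∎

**Proof of Theorem 2(a).** We use the restricted isometry theorem [21]. It implies that if $1\le s\le cr/\log(en/r)$, then some $r\times n$ matrix with entries $\pm1/\sqrt r$ shrinks no $2s$-sparse vector by more than a factor of 2.

Take the largest such $s$, and let $\Phi$ be this matrix divided by $\sqrt n$. If there is no such $s$, take $s=0$ and $\Phi=0$. In both cases $\|\Phi\|\le1$ and $n/(s+1)\le CR^2$. Store $\Phi A$ as the parity rows.

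Repeat each query $j=O_q(\log R)$ times and take entrywise medians. A row is faulty in at least half of the repetitions with probability at most $(4q(1-q))^{j/2}\le R^{-4}$. By Markov's inequality, more than $s$ rows are affected in this way with probability at most $CR^{-2}$.

Lemma 5 uses fewer than $R$ products. So, with probability $1-o(1)$, every product has at most $s$ affected rows, and all rounding errors are below $n\sigma$.

Decode to any vector that is within $n\sigma$ of the medians in all but $s$ entries, and whose image under $\Phi$ is entrywise within $n\sigma$ of the parity answers. The true product qualifies.

Two qualifying vectors differ by a $2s$-sparse vector plus a vector of norm at most $2n^{3/2}\sigma$. The sparse part has image of norm at most $4n^{3/2}\sigma$ under $\Phi$, so its own norm is at most $8n^2\sigma$. Each product is thus recovered to within $Cn^2\sigma$. On this event, the argument of Lemma 5 applies deterministically with $p=1$. ∎
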